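# The largest possible improvement of Hoeffding's inequality for continuous-time Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stationary continuous-time Markov chain, Hoeffding's inequality bounds by $\exp\{-\lambda(Q)t\varepsilon^2\}$ the probability that the time average of a $[0,1]$-valued function exceeds its mean by $\varepsilon$. Here $\lambda(Q)$ is the spectral gap of the symmetrized generator. Let $H(Q)$ be the largest constant that can replace $\lambda(Q)$ for a given chain. For every positive distribution $\pi$ on a finite set of at least two states, we show that the supremum of $H(Q)/\lambda(Q)$ over irreducible chains with invariant distribution $\pi$ equals, up to universal factors,
$$
\max_{S\ne\emptyset}\ |S|\,\min\left\{\frac{\pi(S)}{\max_{i\in S}\pi(i)},\ 1+\log\frac1{\pi(S)}\right\}.
$$
For the uniform distribution on $N$ states this quantity is $N$. When the invariant distribution may vary and $N\ge100$, the supremum is exactly $1/(1-\cos(\pi/N))$. The upper bounds rest on finite-time estimates of the flow across cuts, and the matching examples are chains with one directed loop. We also show that on a countably infinite state space no finite factor suffices, whatever the invariant distribution.

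## 1 Introduction

If $X_1,\dots,X_n$ are i.i.d. with values in $[0,1]$, then Hoeffding's inequality [9] states that
$$
\mathbb P\Big(\frac1n\sum_{i=1}^nX_i-\mathbb E X_1\ge\varepsilon\Big)\le e^{-2n\varepsilon^2}.
$$
Its versions for Markov chains give error bounds for Monte Carlo averages at every run length.

The spectral gap is the usual measure of dependence in these versions. Lezaud [16] proved Chernoff-type bounds in discrete and continuous time. León and Perron [15] found the optimal Hoeffding bound for finite reversible chains, and Fan, Jiang and Sun [4] treated general state spaces. For a continuous-time Markov chain (CTMC) with $Q$-matrix $Q$ and invariant distribution $\pi$, Liu, Liu and Zhou [17] proved that
$$
\mathbb P_\pi\Big(\frac1t\int_0^tg(X_s)\,ds-\pi(g)\ge\varepsilon\Big)\le\exp\{-\lambda(Q)t\varepsilon^2\},\qquad g:E\to[0,1],
\tag{1.1}
$$
under regularity assumptions that hold for all finite irreducible chains. An earlier sharp Hoeffding inequality in continuous time is due to Guillin, Léonard, Wu and Yao [7, Section 3], who also gave a converse in the reversible setting.

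The gap $\lambda(Q)$ depends only on the symmetrization $\bar Q$, so (1.1) does not register any benefit from irreversibility. Several authors have studied that benefit. Bierkens [1] and Rey-Bellet and Spiliopoulos [19] showed that irreversibility increases large deviation rates, and Kaiser, Jack and Zimmer [11] bounded these rates from both sides. Huang and Li [10] proved tail bounds using the singular value gap of Chatterjee [2], which is at least $\lambda(Q)$; see also Xu [20]. Hermon [8] related relaxation times to stationary hitting times of large sets. Closer to our question, Gaudillière and Landim [6] compared the capacities of $Q$ and $\bar Q$ under a sector condition. Mehta and Schulman [18] compared the eigenvalue gap of a nonnegative matrix with that of its symmetrization, with a loss depending on the dimension.

These results do not determine by how much the exponent in (1.1) can be increased while the inequality stays true for all $g$, $t$ and $\varepsilon$. We answer this question for finite irreducible chains, with no bound on the jump rates. Theorem 2.1 gives the answer up to universal factors for each prescribed $\pi$, which is the situation in Monte Carlo applications. Theorem 2.2 gives the exact answer when only the number of states $N\ge100$ is prescribed. The question cannot be settled by large deviation rates alone. By Theorem 2.3, for uniform $\pi$ the exponent can be multiplied by order $N^2$ only if a prefactor exponential in $N$ is admitted.

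Section 2 states the results and gives examples. Section 3 contains the proofs, and Section 4 treats infinite state spaces.

## 2 Main Results

Until Section 4, $E$ is a finite set with $N\ge2$ elements, and $\{X_t,t\ge0\}$ is an irreducible CTMC on $E$ with $Q$-matrix $Q$ and invariant distribution $\pi$. Inside trigonometric functions, and in the constant $2/\pi^2$, the letter $\pi$ denotes the usual number. Put $\|f\|^2=\pi(f^2)$ and
$$
D(f)=\frac12\sum_{i,j}\pi(i)Q(i,j)\big(f(j)-f(i)\big)^2,\qquad
\lambda(Q)=\min_{f\text{ nonconstant}}\frac{D(f)}{\operatorname{Var}_\pi(f)}.
$$
Thus $\lambda(Q)$ is the smallest nonzero eigenvalue of $-\bar Q$, where $\bar Q$ is the average of $Q$ and its adjoint in $\mathcal L^2(\pi)$.

**Definition 2.1.** For $K\ge0$, let $H_K(Q)$ be the largest $h$ such that
$$
\mathbb P_\pi\Big(\frac1t\int_0^tg(X_s)\,ds-\pi(g)\ge\varepsilon\Big)\le\exp\{K-ht\varepsilon^2\}
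\tag{2.1}
$$
for all $g:E\to[0,1]$ and $t,\varepsilon>0$. We call $H(Q)=H_0(Q)$ the *Hoeffding constant* of the chain.

Functions with values in $[a,b]$ are covered by scaling. Inequality (1.1) says that $H(Q)\ge\lambda(Q)$. For a positive distribution $\pi$ on $E$, define
$$
R_K(\pi)=\sup\Big\{\frac{H_K(Q)}{\lambda(Q)}:\ Q\text{ irreducible},\ \pi Q=0\Big\},\qquad R(\pi)=R_0(\pi).
$$
An upper bound on $R(\pi)$ is a lower bound on tails: if $h>R(\pi)\lambda(Q)$, then some deviation probability of the chain exceeds $e^{-ht\varepsilon^2}$.

For nonempty $S\subseteq E$, write $\pi^*(S)=\max_{i\in S}\pi(i)$ and
$$
m_K(S)=\min\Big\{\frac{\pi(S)}{\pi^*(S)},\ 1+K+\log\frac1{\pi(S)}\Big\},\qquad
\Gamma_K(\pi)=\max_{S\ne\emptyset}|S|\,m_K(S).
$$
We omit the index when $K=0$. Note that $N\le\Gamma(\pi)\le N^2$.

**Theorem 2.1.** For every positive distribution $\pi$ on $E$,
$$
\frac{\Gamma(\pi)}{1125}\le R(\pi)\le768\,\Gamma(\pi).
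$$

The two numerical constants have not been optimized. For the supremum over $\pi$ we obtain an exact value. Set
$$
c_n=\frac1{1-\cos(\pi/n)},\qquad n\ge2.
$$

**Theorem 2.2.** If $N\ge100$, then every irreducible CTMC on $N$ states satisfies
$$
H(Q)\le c_N\,\lambda(Q),
$$
and $c_N$ cannot be replaced by a smaller constant. For every $N\ge2$,
$$
c_N\le\sup_\pi R(\pi)\le\big(1+\sqrt{c_N}\big)^2.
\tag{2.2}
$$

**Remark 2.1.** We have $c_N\sim(2/\pi^2)N^2$. For $N<100$ we prove only (2.2), and we do not know whether its left inequality is always an equality.

**Theorem 2.3.** Let $\pi$ be uniform on $N$ states and let $K\ge1$. Then
$$
\frac1{80}\,N\min\{N,K\}\le R_K(\pi)\le1536\,N\min\{N,K\}.
$$

In the following examples $E=\{1,\dots,N\}$, $N\to\infty$, and the constants in $\asymp$ may depend on $s$.

**Example 2.1 (Uniform Distribution).** Since $k(1+\log(N/k))\le N$ for $k\le N$, we have $\Gamma(\pi)=N$. Hence $R(\pi)\asymp N$.

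**Example 2.2 (Power Laws).** Let $\pi(i)\propto i^{-s}$. Then $R(\pi)\asymp N\log N$ for $s>1$, and $R(\pi)\asymp N\log\log N$ for $s=1$. The upper bounds follow from $\pi(S)\ge|S|\pi(N)$. The lower bounds come from $S=\{i>N/2\}$.

**Example 2.3 (Stretched Exponential Laws).** Let $\pi(i)\propto\exp(-i^s)$ with $0<s\le1$. Every $S$ satisfies $\pi(S)/\pi^*(S)=O(N^{1-s})$ and $\log(1/\pi(S))=O(N^s)$, and $S=\{i>N/2\}$ attains both orders. Therefore
$$
R(\pi)\asymp N^{1+\min\{s,\,1-s\}}.
$$
The possible improvement peaks at $N^{3/2}$ when $s=1/2$, and returns to order $N$ for the geometric law.

## 3 Proofs of Theorems 2.1–2.3

Subsection 3.1 proves that $R_K(\pi)\le768\,\Gamma_K(\pi)$. Subsection 3.2 constructs the examples and completes the proofs of Theorems 2.1 and 2.3. Subsection 3.3 proves Theorem 2.2.

We use three standard facts. First, the flow out of a set,
$$
F(S)=\sum_{i\in S,\,j\notin S}\pi(i)Q(i,j),
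$$
equals the flow into it, so $D(\mathbf 1_S)=F(S)$.

Second, suppose that for each pair $i,j$, no two of the increments $f_l(i)-f_l(j)$ have opposite signs. Then
$$
D\Big(\sum_lf_l\Big)\ge\sum_lD(f_l).
\tag{3.1}
$$

Third, to prove $h\le C\lambda(Q)$ it suffices to show that
$$
h\|f\|^2\le C\,D(f)\quad\text{whenever } f\ge0\text{ and }\pi(f>0)\le\tfrac12.
\tag{3.2}
$$
To see this, subtract a median from an arbitrary function, apply (3.2) to the positive and negative parts, and use (3.1).

### 3.1 Flows across cuts

**Lemma 3.1.** Let $h=H_K(Q)$, let $\emptyset\ne S\subsetneq E$, and put $p=\pi(S)$ and $q=1-p$. Then
$$
\frac{hp}{F(S)}\le\frac{4}{3q^2}\Big(K+\log\frac4p\Big)
\qquad\text{and}\qquad
\frac{hp}{F(S)}\le\frac{p}{q^2\pi^*(S)}.
\tag{3.3}
$$
In particular, $hp\le8\,m_K(S)F(S)$ if $p\le1/2$.

*Proof.* Let $T$ be the exit time from $S$. Taking $g=\mathbf 1_S$ and $\varepsilon=q$ in (2.1) gives
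$$
\mathbb P_\pi(T>t)\le e^{K-hq^2t}.
\tag{3.4}
$$
The expected number of jumps out of $S$ during $[0,t]$ is $tF(S)$. Hence $\mathbb P_\pi(T>t)\ge p-tF(S)$, and the choice $t=3p/(4F(S))$ proves the first inequality.

For $i,j\in S$, let $P^S_t(i,j)=\mathbb P_i(X_t=j,\,T>t)$ and $G=\int_0^\infty P^S_t\,dt=(-Q_S)^{-1}$, where $Q_S$ is the restriction of $Q$ to $S$. By the Markov property and (3.4),
$$
\pi(i)P_t^S(i,i)^n\le e^{K-hq^2nt}\quad\text{for all }n.
$$
So $P^S_t(i,i)\le e^{-hq^2t}$, and $G(i,i)\le1/(hq^2)$.

Put $\phi(j)=\sum_{k\notin S}\pi(k)Q(k,j)$ for $j\in S$. Stationarity gives $\pi|_S(-Q_S)=\phi$. The strong Markov property gives $G(j,i)\le G(i,i)$. Therefore
$$
\pi(i)=\sum_{j\in S}\phi(j)G(j,i)\le\frac{F(S)}{hq^2},\qquad i\in S,
$$
which proves the second inequality. The last assertion follows from $q\ge1/2$ and $\log4<3/2$. ∎

The next lemma allows these estimates to be summed over level sets without a logarithmic loss.

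**Lemma 3.2.** Let $S_1\subset\dots\subset S_k$ be nonempty sets, each obtained from the previous one by adding one state. If $\pi(S_1)\le1/2$ and $\pi(S_k)<2\pi(S_1)$, then
$$
\sum_{l=1}^km_K(S_l)\le8\,\Gamma_K(\pi).
$$

*Proof.* Put $p=\pi(S_1)$. Since $m_K(S_l)\le2m_K(S_1)$, it suffices to prove $k\,m_K(S_1)\le4\Gamma_K(\pi)$. This is clear if $k\le|S_1|$, so assume $k>|S_1|$.

The $k-1$ added states have total mass less than $p$. So at least $\lfloor k/2\rfloor$ of them have mass at most $2p/k$, and $2p/k\le2\pi^*(S_1)$. Adjoin these states to $S_1$ to form a set $S'$. Then
$$
|S'|\ge k/2,\qquad p\le\pi(S')\le2p,\qquad\pi^*(S')\le2\pi^*(S_1).
$$
As $1+K+\log(1/p)\ge2\log2$, it follows that $m_K(S')\ge m_K(S_1)/2$. Hence $k\,m_K(S_1)\le4|S'|m_K(S')\le4\Gamma_K(\pi)$. ∎

**Theorem 3.1.** For all $K\ge0$ and all positive $\pi$, we have $R_K(\pi)\le768\,\Gamma_K(\pi)$.

*Proof.* Let $h=H_K(Q)$, and let $f$ be as in (3.2). We decompose $f$ into level sets, as in proofs of Cheeger's inequality [14]. List the states in its support in decreasing order of $f$, and let $S_l$ consist of the first $l$ of them. Then $f=\sum_l\Delta_l\mathbf 1_{S_l}$ with $\Delta_l\ge0$, and (3.1) gives $D(f)\ge\sum_l\Delta_l^2F(S_l)$.

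Put $p_l=\pi(S_l)$, and for $n\ge1$ define
$$
B_n=\{l:2^{-n-1}<p_l\le2^{-n}\},\qquad y_n=2^{-n/2}\sum_{l\in B_n}\Delta_l.
$$
Since $\sum_{n\in\mathbb Z}2^{-|n|/2}<6$,
$$
\|f\|^2=\sum_{l,l'}\Delta_l\Delta_{l'}\min\{p_l,p_{l'}\}\le\sum_{n,n'}2^{-|n-n'|/2}y_ny_{n'}\le6\sum_ny_n^2.
$$
The Cauchy–Schwarz inequality, Lemma 3.2 and Lemma 3.1 give
$$
y_n^2\le\Big(\sum_{l\in B_n}m_K(S_l)\Big)\sum_{l\in B_n}\frac{2p_l\Delta_l^2}{m_K(S_l)}
\le\frac{128\,\Gamma_K(\pi)}h\sum_{l\in B_n}\Delta_l^2F(S_l).
$$
Summing over $n$ proves (3.2) with $C=768\,\Gamma_K(\pi)$. ∎

### 3.2 The loop chain

We first need a lower bound on $H(Q)$ that introduces no prefactor. As in [10], we derive a differential inequality for the stationary moment generating function. Here it is controlled by regeneration. The lemma and its proof apply equally to regular positive recurrent chains on a countable space.

**Lemma 3.3.** Let $\nu$ be a distribution with $\pi\ge q\nu$ for some $q>0$. Let $\tau$ be a random time such that, under every $\mathbb P_i$, the process $(X_{\tau+s})_{s\ge0}$ has law $\mathbb P_\nu$ and is independent of $(\tau,(X_s)_{s<\tau})$. Put $\beta(\theta)=\mathbb E_\pi e^{\theta\tau}-1$. Then, for every $\theta>0$ with $\beta(\theta)<\infty$,
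$$
H(Q)\ge\theta\Big(1-\frac{\beta(\theta)}q\Big).
$$

*Proof.* Fix $g:E\to[0,1]$. We may assume $0<\varepsilon\le1$, since otherwise the probability in (2.1) is zero. Put $z=\theta\varepsilon$ and
$$
u_t(i)=\mathbb E_ie^{z\int_0^tg(X_s)ds},\qquad U(t)=\pi(u_t),\qquad V(t)=\nu(u_t).
$$
Then $V\le U/q$, and $e^{-zy}V(t)\le V(t-y)\le V(t)$ for $0\le y\le t$. Regeneration gives
$$
u_t(i)=\mathbb E_i\Big[e^{z\int_0^{\tau\wedge t}g(X_s)ds}\,V(t-\tau\wedge t)\Big].
$$
Hence $\mathbb E_ie^{-z\tau}\le u_t(i)/V(t)\le\mathbb E_ie^{z\tau}$. Using $1-e^{-x}\le e^x-1$ and the convexity of $\beta$, we get
$$
\pi\big(|u_t-V(t)|\big)\le\beta(z)V(t)\le\varepsilon\beta(\theta)U(t)/q.
$$

Next, take expectations in the identity
$$
e^{z\int_0^tg(X_s)ds}=1+z\int_0^tg(X_y)\,e^{z\int_y^tg(X_s)ds}\,dy.
$$
By stationarity, $U'(t)=z\pi(gu_t)$. Thus
$$
U'(t)=z\pi(g)U(t)+z\,\pi\big((g-\pi(g))(u_t-V(t))\big)\le z\Big(\pi(g)+\frac{\varepsilon\beta(\theta)}q\Big)U(t).
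$$
By Markov's inequality, the probability in (2.1) is at most
$$
e^{-zt(\pi(g)+\varepsilon)}U(t)\le\exp\{-\theta(1-\beta(\theta)/q)\,t\varepsilon^2\}.\qquad∎
$$

**Lemma 3.4.** Let $\emptyset\ne S\subsetneq E$, $k=|S|$, $p=\pi(S)$ and $0<\theta<1/\pi^*(S)$. Then
$$
R(\pi)\ge\frac{c_{k+1}}k\,\theta p\,(1-p\Pi),\qquad\text{where }\ \Pi=\prod_{i\in S}\frac1{1-\theta\pi(i)}.
$$

*Proof.* We may assume $p\Pi<1$. Put $q=1-p$, $\nu=\pi(\cdot\mid S^c)$ and $x_i=\sin(\pi i/(k+1))$. By averaging over all labellings, we can label the states of $S$ as $1,\dots,k$ so that
$$
\sum_{i=1}^k\pi(i)x_i^2\ge\frac pk\sum_{i=1}^kx_i^2.
\tag{3.5}
$$
For $\rho>0$, define the *loop chain* $Q_\rho$ by the following moves.

- From $i\in\{1,\dots,k-1\}$, jump to $i+1$ at rate $1/\pi(i)$.
- From $k$, redraw the state from $\nu$ at rate $1/\pi(k)$.
- From a state outside $S$, jump to $1$ at rate $1/q$, and redraw the state from $\nu$ at rate $\rho$.

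This chain is irreducible with invariant distribution $\pi$, and one unit of flow passes along $S^c\to1\to\dots\to k\to S^c$.

Let $f(i)=x_i$ on $S$ and $f=0$ elsewhere. Then
$$
D(f)=\frac12\sum_{i=0}^k(x_{i+1}-x_i)^2=\frac1{c_{k+1}}\sum_{i=1}^kx_i^2.
$$
Also $\operatorname{Var}_\pi(f)\ge q\|f\|^2$, by the Cauchy–Schwarz inequality. With (3.5), this yields
$$
\lambda(Q_\rho)\le\frac k{pq\,c_{k+1}}.
\tag{3.6}
$$

Let $\tau$ be the time of the first redraw. For $i\in S$ we have $\mathbb E_ie^{\theta\tau}\le\Pi$. For $j\notin S$ and $\rho>\theta$,
$$
\mathbb E_je^{\theta\tau}=\frac{\rho+\Pi/q}{\rho+1/q-\theta},
$$
which tends to $1$ as $\rho\to\infty$. Lemma 3.3 now gives
$$
\liminf_{\rho\to\infty}H(Q_\rho)\ge\theta\Big(1-\frac{p(\Pi-1)}q\Big)=\frac{\theta(1-p\Pi)}q.
$$
Together with (3.6), this proves the lemma. ∎

*Proof of Theorem 2.1.* The upper bound is Theorem 3.1. For the lower bound, let $S_0$ attain $\Gamma(\pi)$. Since $\Gamma(\pi)\ge N\ge2$, we have $|S_0|\ge2$.

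List the states of $S_0$ by decreasing mass, and let $S$ consist of those in even positions. Then
$$
|S|\ge|S_0|/3,\qquad\pi(S)\le\pi(S_0)/2\le1/2,\qquad\pi(S_0)\le\pi^*(S_0)+2\pi(S).
$$
The last inequality implies $\pi(S_0)/\pi^*(S_0)\le3\pi(S)/\pi^*(S)$. So $m(S)\ge m(S_0)/3$, and $|S|m(S)\ge\Gamma(\pi)/9$.

Apply Lemma 3.4 to $S$ with $\theta=m(S)/(5p)$. For $i\in S$ we have $\theta\pi(i)\le1/5$, and therefore
$$
\Pi\le e^{5\theta p/4}=e^{m(S)/4}\le(e/p)^{1/4}.
$$
Thus $p\Pi\le e^{1/4}2^{-3/4}<4/5$. Since $c_{k+1}\ge k^2/5$, we obtain $R(\pi)\ge k\,m(S)/125\ge\Gamma(\pi)/1125$. ∎

*Proof of Theorem 2.3.* As in Example 2.1, $\Gamma_K(\pi)\le\min\{N^2,N(1+K)\}\le2N\min\{N,K\}$. So the upper bound follows from Theorem 3.1.

For the lower bound, take the chain on $\mathbb Z/N\mathbb Z$ that jumps from $i$ to $i+1$ at rate one. It has $\lambda(Q)=1-\cos(2\pi/N)\le20/N^2$. Given $g$, put $\bar g=g-\pi(g)$ and choose $v$ with $v(i+1)-v(i)=-\bar g(i)$. Then $\max v-\min v\le N$. For $0<\theta\le1$, the function $u=e^{\theta v}$ satisfies
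$$
Qu+\theta\bar gu=(e^{-\theta\bar g}-1+\theta\bar g)u\le\theta^2u.
$$
By the Feynman–Kac formula, $\mathbb E_\pi e^{\theta\int_0^t\bar g(X_s)ds}\le e^{\theta N+\theta^2t}$.

Let $\delta=\min\{1,K/N\}$, and for $\varepsilon\le1$ take $\theta=\delta\varepsilon/2$. Markov's inequality gives (2.1) with $h=\delta/4$. Hence $R_K(\pi)\ge\delta N^2/80$. ∎

### 3.3 The exact constant

In this subsection $h=H(Q)$. The flow $\pi(i)Q(i,j)$, $i\ne j$, is balanced at every state. It is therefore a sum of constant flows $w_\gamma>0$ around simple directed cycles $\gamma$, each of length between $2$ and $N$. For $f\ge0$ and a cycle $\gamma$ of length $n$, put
$$
D_\gamma(f)=\frac12\sum_{(i,j)\in\gamma}\big(f(i)-f(j)\big)^2,\qquad
W_\gamma(f)=\sum_{i\in\gamma}f(i)^2-n\prod_{i\in\gamma}f(i)^{2/n}.
$$
Then $D=\sum_\gamma w_\gamma D_\gamma$.

**Lemma 3.5.** Let $f\ge0$ be nonzero, let $\mu=f^2\pi/\|f\|^2$, and suppose that $\varepsilon=\mu(S)-\pi(S)>0$ for some set $S$. Then
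$$
h\varepsilon^2\|f\|^2\le\sum_\gamma w_\gamma W_\gamma(f).
$$

*Proof.* Put $\bar g=\mathbf 1_S-\pi(S)$ and $\theta=2h\varepsilon$. Integrating the tail bound (2.1) gives
$$
\mathbb E_\pi e^{\theta\int_0^t\bar g(X_s)ds}\le1+\int_0^t\theta e^{\theta y-hy^2/t}\,dy\le1+\theta t\,e^{h\varepsilon^2t}.
$$
By the Perron–Frobenius theorem, there are $u>0$ and $\Lambda\in\mathbb R$ with $Qu+\theta\bar gu=\Lambda u$. The Feynman–Kac formula and the last display show that $\Lambda\le h\varepsilon^2$. Consequently
$$
h\varepsilon^2\|f\|^2\le(\theta\varepsilon-\Lambda)\|f\|^2=-\pi\Big(f^2\,\frac{Qu}u\Big)
=\sum_\gamma w_\gamma\sum_{(i,j)\in\gamma}f(i)^2\Big(1-\frac{u(j)}{u(i)}\Big).
$$
The ratios $u(j)/u(i)$ have product one around $\gamma$. So the inner sum is at most $W_\gamma(f)$, by the arithmetic–geometric mean inequality. ∎

When $f$ vanishes somewhere on $\gamma$, the following estimate is the discrete Wirtinger inequality of Fan, Taussky and Todd [5]. We need it for positive functions as well, so we include a proof.

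**Lemma 3.6.** Let $f\ge0$. If $\gamma$ has length $n$, then $W_\gamma(f)\le c_nD_\gamma(f)$. If $f$ is nonzero at no more than $a$ states, where $a\ge1$, then $W_\gamma(f)\le c_{a+1}D_\gamma(f)$.

*Proof.* For $n=2$ the first claim is an identity. Let $n\ge3$. By continuity, we may assume that the values $x_1,\dots,x_n$ of $f$ along $\gamma$ are positive. Put $\kappa=\cos(\pi/n)$ and $d_i=x_i^{-2}\prod_jx_j^{2/n}$, so that $\prod_id_i=1$. Let $M_0$ be $2\kappa I$ minus the adjacency matrix of the undirected $n$-cycle. Then
$$
2\big(D_\gamma(f)-(1-\kappa)W_\gamma(f)\big)=x^{\mathsf T}M(d)x,\qquad M(d)=M_0+2(1-\kappa)\operatorname{diag}(d).
$$

The adjacency eigenvalues of a path with at most $n-1$ vertices are at most $2\kappa$. Hence all proper principal submatrices of $M_0$, and so of $M(d)$, are positive semidefinite. In the expansion
$$
\det M(d)=\det M_0+\sum_{T\ne\emptyset}b_T\prod_{i\in T}d_i,
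$$
the coefficients $b_T$ are therefore nonnegative. They are also invariant under rotations of $T$. The average of $\prod_{i\in T}d_i$ over the $n$ rotations of $T$ is at least their geometric mean, which is $1$. Thus $\det M(d)\ge\det M(1,\dots,1)=0$, the last matrix being the Laplacian of the cycle. All principal minors of $M(d)$ are nonnegative, so $M(d)$ is positive semidefinite. This proves the first claim.

For the second claim, if $f$ has no zero on $\gamma$, then $n\le a$ and the first claim suffices. Otherwise, close each maximal run of nonzero values into a cycle by adding one zero. These cycles have length at most $a+1$, and both $W_\gamma(f)$ and $D_\gamma(f)$ are the sums of the corresponding quantities over them. ∎

Lemmas 3.5 and 3.6 show that every $f\ge0$ with nonempty support $A\ne E$ satisfies
$$
h\,(1-\pi(A))^2\|f\|^2\le c_{|A|+1}D(f).
\tag{3.7}
$$
The main task in Theorem 2.2 is to remove the factor $(1-\pi(A))^2$.

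*Proof of Theorem 2.2.* We begin with (2.2). Let $0<\delta<1$, $p=\delta^N$ and $k=N-1$. Choose $\pi$ giving mass $p/k$ to each state of a set $S$ of size $k$. In Lemma 3.4 take $\theta=(1-\delta)k/p$. Then $p\Pi=\delta$, so $R(\pi)\ge(1-\delta)^2c_N$. Letting $\delta\to0$ proves the lower bound.

For the upper bound, let $\varphi$ be an eigenfunction of $-\bar Q$ for $\lambda(Q)$. Its positive and negative parts $\varphi_\pm$ have disjoint nonempty supports $A_\pm$, and they satisfy $D(\varphi_\pm)\le\lambda(Q)\|\varphi_\pm\|^2$. Apply (3.7) to both, take square roots, and add. Since $\pi(A_+)+\pi(A_-)\le1$,
$$
\sqrt{h/\lambda(Q)}\le\sqrt{c_{|A_+|+1}}+\sqrt{c_{|A_-|+1}}\le\sqrt{c_2}+\sqrt{c_N}.
$$
The last step uses $|A_+|+|A_-|\le N$ and the fact that $\sqrt{c_n}=\csc(\pi/(2n))/\sqrt2$ is increasing and convex in $n$. Convexity holds because the Laurent coefficients of $\csc$ at zero are nonnegative. As $c_2=1$, (2.2) follows.

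Now let $N\ge100$, and put $\alpha=2/\pi^2>1/5$. From $x^{-2}\le\csc^2x\le x^{-2}+1$ on $(0,\pi/2]$ we get
$$
\alpha n^2\le c_n\le\alpha(n^2+3),\qquad
\frac{c_{N-1}}{c_N}\le1-\frac2N+\frac4{N^2}\le\Big(1-\frac{0.9}N\Big)^2.
\tag{3.8}
$$
Put $\sigma=c_N/(N-1)$, so that $\sigma\ge\alpha(N+1)$. By (3.2), it suffices to prove that
$$
h\|\psi\|^2\le\sigma|A|\,D(\psi)
\tag{3.9}
$$
for every $\psi\ge0$ whose support $A$ has $\pi(A)\le1/2$.

Suppose that (3.9) fails, and choose a counterexample $\psi$ with $a=|A|$ minimal. Write
$$
p=\pi(A),\qquad q=1-p,\qquad r=\min_A\psi>0,\qquad\psi'=\psi-r\mathbf 1_A=(\psi-r)_+.
$$

*Step 1: $p$ is exponentially small.* By minimality, $h\|\psi'\|^2\le\sigma(a-1)D(\psi')$. By (3.1), $D(\psi)\ge r^2F(A)+D(\psi')$. The triangle and Cauchy–Schwarz inequalities give
$$
h\|\psi\|^2\le\Big(r\sqrt{hp}+\sqrt{\sigma(a-1)D(\psi')}\Big)^2\le\Big(\frac{hp}{F(A)}+\sigma(a-1)\Big)D(\psi).
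$$
As $\psi$ violates (3.9), we must have $hp/F(A)>\sigma>N/5$. The first inequality in (3.3), with $K=0$, then yields
$$
p<4\exp(-3Nq^2/20).
$$
We use this bound three times. From $q\ge1/2$ it gives $p<0.1$. From $q>0.9$ it gives $p<0.01$. From $q>0.99$ it gives $p<4e^{-N/7}$. For $N\ge100$ we conclude that
$$
p<\frac{0.001}N,\qquad2p^{1/2-1/N}<4e^{-0.07N}<\frac{0.4}N.
\tag{3.10}
$$

*Step 2: $A$ omits only one state.* Inequality (3.7) and the failure of (3.9) imply $q^2\sigma<c_{a+1}/a$. If $1\le a\le N-2$, then (3.8) and (3.10) give the opposite inequality:
$$
\frac{c_{a+1}}a\le\alpha\Big(a+2+\frac4a\Big)\le\alpha\Big(N+\frac12\Big)<(1-2p)\,\alpha(N+1)\le q^2\sigma.
$$
Hence $E=A\cup\{o\}$ for a single state $o$, and $h\|\psi\|^2>c_ND(\psi)$.

*Step 3: raising the value at $o$.* Let $f=\psi+pr\mathbf 1_{\{o\}}$ and $\mu=f^2\pi/\|f\|^2$. Since $\|f\|^2\ge\|\psi\|^2\ge pr^2$, we have $\mu(o)\le pq$, and so $\mu(A)-\pi(A)\ge q^2$. Lemma 3.5 gives
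$$
\sum_\gamma w_\gamma W_\gamma(f)\ge hq^4\|\psi\|^2>q^4c_N\sum_\gamma w_\gamma D_\gamma(\psi).
$$
Thus some cycle $\gamma$ satisfies
$$
W_\gamma(f)>q^4c_ND_\gamma(\psi).
\tag{3.11}
$$
We have $D_\gamma(f)\le D_\gamma(\psi)$ because $0\le pr\le r$. Also $c_{N-1}\le q^4c_N$, by (3.8) and (3.10). So Lemma 3.6 and (3.11) force $\gamma$ to visit all $N$ states.

Put $Z=\sum_{i\in E}\psi(i)^2$. Since $\psi(o)=0$, Lemma 3.6 gives $Z=W_\gamma(\psi)\le c_ND_\gamma(\psi)$. Since $f\ge r$ on $A$,
$$
W_\gamma(f)\le Z+p^2r^2-Np^{2/N}r^2\le Z-(N-1)p^{2/N}r^2.
$$
Comparing with (3.11) and using $1-q^4\le4p$, we obtain
$$
(N-1)r^2<4p^{1-2/N}Z,\qquad D_\gamma(\psi)<\frac Z{q^4c_N}.
\tag{3.12}
$$

The function $\psi'$ is nonzero at no more than $N-2$ states. By Lemma 3.6,
$$
\sum_i\psi'(i)^2=W_\gamma(\psi')\le c_{N-1}D_\gamma(\psi')\le c_{N-1}D_\gamma(\psi).
$$
The Euclidean triangle inequality for $\psi=r\mathbf 1_A+\psi'$ now gives
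$$
\sqrt Z\le r\sqrt{N-1}+\sqrt{c_{N-1}D_\gamma(\psi)}.
$$
Dividing by $\sqrt Z$ and using (3.12), (3.10) and (3.8), we arrive at
$$
1\le2p^{1/2-1/N}+q^{-2}\sqrt{\frac{c_{N-1}}{c_N}}
<\frac{0.4}N+\Big(1+\frac{0.003}N\Big)\Big(1-\frac{0.9}N\Big)<1.
$$
This contradiction proves (3.9). Hence $H(Q)\le c_N\lambda(Q)$, and (2.2) shows that the constant is optimal. ∎

## 4 Extensions to Infinite State Spaces

Let $E$ be countably infinite. As in [17], $\lambda(Q)$ is the infimum of $-\langle\mathcal Af,f\rangle_\pi$ over mean-zero unit vectors in the domain of the $\mathcal L^2(\pi)$-generator $\mathcal A$. Definition 2.1 is unchanged.

In discrete time, geometrically ergodic chains satisfy sub-Gaussian bounds [3], although they need not have a spectral gap [12, 13]. Joining loops of increasing length produces this phenomenon in continuous time for every prescribed distribution.

**Theorem 4.1.** For every positive distribution $\pi$ on a countably infinite set, there is an irreducible regular $Q$-matrix with invariant distribution $\pi$ such that $\lambda(Q)=0$ and $H(Q)>0$.

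*Proof.* Fix a state $o$, and partition the other states into sets $S_n$ with $|S_n|=n$, $n\ge1$. Put $p_n=\pi(S_n)$ and order each $S_n$ as in (3.5). From $o$, the chain jumps to the first state of $S_n$ at rate $p_n/\pi(o)$. From $i\in S_n$, it jumps at rate $p_n/\pi(i)$ to the next state of $S_n$, or to $o$ if $i$ is last.

Every state has finite total rate, and the jump chain returns to $o$ infinitely often. So $Q$ is regular. It is irreducible and satisfies $\pi Q=0$, so it is positive recurrent with invariant distribution $\pi$.

Let $\tau$ be the hitting time of $o$. For $0<\theta<1$ and $i\in S_n$,
$$
\mathbb E_ie^{\theta\tau}\le\prod_{j\in S_n}\Big(1-\frac{\theta\pi(j)}{p_n}\Big)^{-1}\le\frac1{1-\theta}.
$$
Lemma 3.3 with $\nu=\delta_o$, $q=\pi(o)$ and $\theta=\pi(o)/4$ gives $H(Q)\ge\pi(o)/6$.

Finally, let $f$ be the sine function on $S_n$ used in Lemma 3.4. Both $f$ and $Qf$ have finite support. By the forward equation, $f$ lies in the domain of $\mathcal A$ and $\mathcal Af=Qf$. The loop through $S_n$ carries flow $p_n$, so the computation leading to (3.6) gives
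$$
\lambda(Q)\le\frac n{(1-p_n)\,c_{n+1}}.
$$
The right side tends to zero as $n\to\infty$. ∎
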